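# A Short Proof of the Learning to Learn Bound for Minimax Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax multi-task learning is motivated by a theorem of Mehta, Lee, and Gray: a representation with empirical risk at most $\gamma$ on every training task is unlikely to have true risk much above $\gamma$ on a new task. We prove this guarantee with one quantile comparison and one induction over the test sample. The proof needs no discretization, ghost sample, contraction theorem, or bounded differences inequality, and it gives a sharper bound than the original argument. The original statement needs a correction, since it can fail when the range of the loss or the number of tasks is large. We prove a corrected bound for all parameters, recover the printed bound verbatim under an explicit condition, and show by example that the condition cannot be dropped.

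## 1 Introduction

A representation learned from past tasks is valuable to the extent that the next task can be learned in it. In Baxter's model of *learning to learn* (LTL) [3], this value is measured by the average risk over an environment of tasks. An average, however, says little about how often things go badly.

Think of a speech recognition service that adapts a shared model to each of its speakers. If the model fits all of today's speakers, how likely is it to fail the next one? Mehta, Lee, and Gray [8] answered this question in the main theorem of their paper on *minimax multi-task learning*. Their proof, the only one we know of, has two parts:

- **Across tasks,** it treats a risk level fixed in advance. To reach the observed level, it builds a grid of levels, takes a union bound over the grid, and rounds.
- **Within the new task,** it quotes a Rademacher complexity bound [2]. The standard proof of that bound combines the bounded differences inequality [7], symmetrization with a ghost sample, and the contraction theorem [6, 9].

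We keep this division and shorten both parts. A single population quantile replaces the grid. A single induction, driven by a four-line inequality, replaces the three theorems.

**Contributions.** First, we give a complete proof whose only concentration tool is Hoeffding's lemma for one bounded random variable. Second, the proof removes the three terms that the grid contributes to the bound. Third, we identify and repair two defects in the printed statement. The ideas behind our two lemmas have earlier sources, which we credit where they are used.

Section 2 gives the setting, the theorem, and its proof. Section 3 shows why the printed statement must be corrected. We end with a discussion.

## 2 Minimax learning to learn

We follow the notation of [8]. Let $\mathbb H$ be a family of $\mathcal C<\infty$ hypothesis spaces, each consisting of maps $h:\mathcal X\to\mathbb R$. The loss $\ell(y,y')$ takes values in $[0,B]$, where $B>0$, and is $L$-Lipschitz in the prediction $y'$. Logarithms are natural and $\delta\in(0,1)$. As usual, suprema are assumed measurable and empirical risk minimizers are assumed to exist.

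**Tasks.** A task is a probability measure $P$ on examples $z=(x,y)$. It is drawn from an environment $Q$ and observed through an iid sample $z_1,\dots,z_m$ with empirical measure $P_m$. The true and empirical risks of $h$ are $P\ell\circ h$ and $P_m\ell\circ h$. The training data consist of $T$ independent draws of a task and its sample, and the maximum empirical risk of $\mathcal H\in\mathbb H$ is
$$
\gamma_{\mathcal H}:=\max_{1\le t\le T}\ \min_{h\in\mathcal H}P_m^{(t)}\ell\circ h .
$$
We write $\mathsf{Pr}$ for probability over a fresh test task $P$ and its sample, with the training data held fixed. The hypothesis $\hat h$ minimizes $P_m\ell\circ h$ over $\mathcal H$.

**Complexity.** With independent uniform signs $\sigma_i\in\{-1,1\}$, the Rademacher complexity on the test task is
$$
\mathcal R_m(\mathcal H):=\mathsf E_{z_1,\dots,z_m}\mathsf E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ih(x_i).
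$$
The convention of [2] adds an absolute value and a factor of 2, and one may also take a supremum over tasks. These changes only increase $\mathcal R_m$, so our upper bounds hold for them too.

### 2.1 A tail bound for the risk on a new task

Theorem 1 of [8] asserts that, with probability at least $1-\delta$ over the training data, if $\gamma_{\mathcal H}\le\gamma$ then
$$
\mathsf{Pr}\left\{P\ell\circ\hat h>\gamma+\frac1T+2L\max_{\mathcal H'\in\mathbb H}\mathcal R_m(\mathcal H')+\sqrt{\frac{8\log\frac4\delta}{m}}\right\}
\le\frac{\log\frac{2\mathcal C}\delta+\log\lceil B\rceil+\log(T+1)}{T}.
\tag{1}
$$

There are two defects. The square-root term comes from a bound for losses in $[0,1]$ and has not been rescaled by $B$. That bound also has a failure probability of $\delta/2$ over the *test* sample, which must be charged to $\mathsf{Pr}$. Thus the argument of [8] establishes (1) for $B\le1$, at confidence $1-\delta/2$, with $\delta/2$ added to the right side.

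Our main result gives the test sample its own failure probability $\eta$.

**Theorem 1.** *With probability at least $1-\delta$ over the training data, for every $\mathcal H\in\mathbb H$ and every $\eta\in(0,1]$,*
$$
\mathsf{Pr}\left\{P\ell\circ\hat h>\gamma_{\mathcal H}+2L\,\mathcal R_m(\mathcal H)+B\sqrt{\frac{\log\frac1\eta}{2m}}\right\}\le\frac{\log\frac{\mathcal C}\delta}{T}+\eta .
\tag{2}
$$

Two choices of $\eta$ bring this back to the form (1).

**Corollary 1.** *Each of the following holds simultaneously for all $\mathcal H\in\mathbb H$ and $\gamma\ge\gamma_{\mathcal H}$, so both may depend on the training data.*

*(a) With probability at least $1-\delta$, inequality (1) holds with its square-root term replaced by $B\sqrt{(\log T)/(2m)}$. In particular, it holds exactly as printed whenever*
$$
B^2\log T\le16\log(4/\delta).
\tag{3}
$$

*(b) With probability at least $1-\delta/2$, the left side of (1), as printed, is at most*
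$$
\frac{\log(2\mathcal C/\delta)}{T}+(\delta/4)^{16/B^2}.
$$

*Proof.* For (a), take $\eta=1/T$ and use $1<\log4\le\log\bigl(2\lceil B\rceil(T+1)\bigr)$. For (b), apply the theorem at confidence $1-\delta/2$ with $\eta=(\delta/4)^{16/B^2}$. ∎

For $B\le1$ and $\delta=0.05$, condition (3) covers every $T\le10^{30}$. Part (b) places no restriction on $T$ and is stronger than what the original argument establishes.

### 2.2 Proof of the bound

The first lemma says that the largest of $T$ observations rarely falls below a high quantile. This is Wilks' argument for tolerance limits [14], which Vovk [13] applied to conformal prediction. Related guarantees over new tasks appear in [10, 12].

**Lemma 1.** *Let $\varepsilon:=\log(\mathcal C/\delta)/T$. With probability at least $1-\delta$ over the training data, every $\mathcal H\in\mathbb H$ satisfies*
$$
\mathsf{Pr}\Bigl\{\min_{h\in\mathcal H}P_m\ell\circ h>\gamma_{\mathcal H}\Bigr\}\le\varepsilon .
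$$

*Proof.* We may assume $\varepsilon<1$. Fix $\mathcal H$, put $X:=\min_{h\in\mathcal H}P_m\ell\circ h$, and let $q$ be the least number with $\mathsf{Pr}\{X\le q\}\ge1-\varepsilon$. The claim holds for $\mathcal H$ whenever $\gamma_{\mathcal H}\ge q$. By minimality of $q$, we have $\mathsf{Pr}\{X<q\}\le1-\varepsilon$. Since $\gamma_{\mathcal H}$ is the maximum of $T$ independent copies of $X$, it is below $q$ with probability at most $(1-\varepsilon)^T\le\delta/\mathcal C$. Sum over $\mathcal H$. ∎

The statement of the second lemma is classical [2, 5]. We prove it directly, by turning the Rademacher sum into the generalization gap one term at a time. The interpolating quantity is modeled on the relaxations that Rakhlin, Shamir, and Sridharan [11] use in online learning. The symmetry between two hypotheses comes from the proof of contraction by Meir and Zhang [9], and the last step is the exponential method of Hoeffding and Azuma [4, 1].

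We use Hoeffding's lemma [4]: if $W$ lies in an interval of length $B$, then $\mathsf Ee^{\lambda W}\le e^{\lambda\mathsf EW+\lambda^2B^2/8}$ for all real $\lambda$. It holds because the second derivative of $\lambda\mapsto\log\mathsf Ee^{\lambda W}$ is the variance of a distribution on that interval, hence at most $B^2/4$.

**Lemma 2.** *Fix $P$, $\mathcal H$, and $s\ge0$. With probability at least $1-e^{-2ms^2/B^2}$ over an $m$-sample from $P$,*
$$
\sup_{h\in\mathcal H}\,(P\ell\circ h-P_m\ell\circ h)\le2L\,\mathcal R_m(\mathcal H)+s .
$$

*Proof.* We may assume $\mathcal R_m(\mathcal H)<\infty$. Write $f_h(z):=\ell(y,h(x))$, and for $0\le k\le m$ define¹
$$
V_k:=\mathsf E\left[\,\sup_{h\in\mathcal H}\Bigl\{\sum_{i\le k}\bigl(Pf_h-f_h(z_i)\bigr)+2L\sum_{i>k}\sigma_ih(x_i)\Bigr\}\;\middle|\;z_1,\dots,z_k\right].
$$
Then $V_0=2Lm\,\mathcal R_m(\mathcal H)$ and $V_m=m\sup_h(Pf_h-P_mf_h)$.

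For any function $a:\mathcal H\to\mathbb R$, one example $z=(x,y)\sim P$, and one uniform sign $\sigma$,
$$
\begin{aligned}
\mathsf E_z\sup_h\{2a(h)+Pf_h-f_h(z)\}
&\le\sup_g\{a(g)+Pf_g\}+\mathsf E_z\sup_h\{a(h)-f_h(z)\}\\
&\le\mathsf E_z\sup_{g,h}\{a(g)+a(h)+f_g(z)-f_h(z)\}\\
&\le\mathsf E_z\sup_{g,h}\{a(g)+a(h)+Lg(x)-Lh(x)\}\\
&=\mathsf E_z\mathsf E_\sigma\sup_h\{2a(h)+2L\sigma h(x)\}.
\end{aligned}
\tag{4}
$$
The first line splits the supremum, and the second uses $\sup\mathsf E\le\mathsf E\sup$. The third uses $f_g(z)-f_h(z)\le L|g(x)-h(x)|$, where the absolute value can be dropped because $g$ and $h$ can be exchanged. The last line averages over the two values of $\sigma$.

Apply (4) to $z_k$, with $2a(h)$ equal to the sum of the terms with $i\ne k$ in $V_k$, and average over the variables with $i>k$. This gives
$$
\mathsf E[V_k\mid z_1,\dots,z_{k-1}]\le V_{k-1}.
$$
Changing $z_k$ moves $V_k$ by at most $B$, since every $f_h$ takes values in $[0,B]$. For $\lambda\ge0$, Hoeffding's lemma therefore yields
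$$
\mathsf E\bigl[e^{\lambda V_k}\mid z_1,\dots,z_{k-1}\bigr]\le e^{\lambda V_{k-1}+\lambda^2B^2/8}.
$$
By induction, $\mathsf Ee^{\lambda(V_m-V_0)}\le e^{m\lambda^2B^2/8}$. Markov's inequality with $\lambda=4s/B^2$ shows that $V_m>V_0+ms$ has probability at most $e^{-2ms^2/B^2}$. ∎

¹ Signs are averaged first. The resulting integrand is at least $-kB$, so Tonelli's theorem applies. Deleting Rademacher terms cannot increase an expected supremum, by Jensen's inequality, so $V_k\le kB+V_0<\infty$.

*Proof of Theorem 1.* Fix training data for which the conclusion of Lemma 1 holds, and fix any $\mathcal H$ and $\eta$. Put $s:=B\sqrt{\log(1/\eta)/(2m)}$. The event in (2) requires
$$
P_m\ell\circ\hat h>\gamma_{\mathcal H}
\qquad\text{or}\qquad
P\ell\circ\hat h-P_m\ell\circ\hat h>2L\,\mathcal R_m(\mathcal H)+s .
$$
The first has probability at most $\varepsilon$ by Lemma 1. The second has probability at most $\eta$ by Lemma 2, applied conditionally on $P$. ∎

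## 3 Limits of the printed bound

Two examples show that (1) is false without a restriction on the parameters. They play no part in the proof above. In both, $Q$ is concentrated on one task, $\mathcal C=L=1$, and $\ell(y,y')=\min\{|y-y'|,B\}$.

**A large loss range.** Take $B=1000$, $T=100$, $m=1$, and $\delta=1/4$. Let $\mathcal H$ contain only the zero function, so that $\mathcal R_m(\mathcal H)=0$. Let $y=B$ with probability $1/200$, and $y=0$ otherwise.

With probability at least $1/2>\delta$, all training labels vanish and $\gamma=0$ is admissible. The threshold in (1) is then $0.01+\sqrt{8\log16}<5$, while the true risk is exactly $5$. The left side of (1) is thus $1$, and the right side is below $0.14$. Here $\hat h$ does not depend on the test sample, so the failure persists however that sample's randomness is accounted for.

**Many tasks.** Fix any $B\ge1$ and $\delta$, and set $m:=\lfloor\log_{16}T\rfloor$. Take $T$ large enough that $m\ge1024$ and
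$$
B^2\log T\ge1536\log(4/\delta).
\tag{5}
$$
Let $\mathcal H$ consist of the two constants $\pm B/2$. Let $y=B/2$ with probability $3/4$, and $y=-B/2$ otherwise. The two empirical risks sum to $B$, so $\gamma=B/2$ is admissible for every training set.

We have $\mathcal R_m(\mathcal H)=\frac B2\,\mathsf E\bigl|\frac1m\sum_i\sigma_i\bigr|\le B/(2\sqrt m)$. Even with the factor of 2 from [2], the complexity term in (1) is at most $B/16$. Since $m\ge(\log T)/3$, condition (5) makes the square-root term at most $B/8$. Also $1/T<B/16$, so the threshold is below $3B/4$.

With probability $4^{-m}\ge T^{-1/2}$, every test label is $-B/2$. In that case $\hat h=-B/2$, whose true risk is $3B/4$. The left side of (1) is therefore at least $T^{-1/2}$ for every training set, whereas the right side is $O((\log T)/T)$. So (1) fails for all large $T$, even when $B=1$. Note that (5) is the reverse of (3) up to the constant.

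## 4 Discussion

We have derived the LTL guarantee for minimax multi-task learning from a quantile comparison and one induction. Inserting Wilks' argument into the original proof would remove the grid, but would leave symmetrization and two separate passes over the sample, one for concentration and one for contraction. Inequality (4) gives the further saving. It evaluates both hypotheses at the same example, so the Lipschitz condition applies immediately and the Rademacher complexity of the loss class never appears.

The correction preserves the message of [8] that the fraction of badly served tasks decays as $1/T$ for fixed $m$. Call a task $P$ badly served if
$$
\inf_{h\in\mathcal H}P\ell\circ h>\gamma_{\mathcal H}+2L\,\mathcal R_m(\mathcal H)+B\sqrt{(\log2)/(2m)} .
$$
By Lemma 2, such a task has minimum empirical risk above $\gamma_{\mathcal H}$ with probability at least $1/2$. On the event of Lemma 1, these tasks therefore have $Q$-measure at most $2\log(\mathcal C/\delta)/T$. What more training tasks cannot prevent is an unlucky test sample, and the term $\eta$ in (2) accounts for this. We have not determined the exact set of parameters outside (3) for which the printed bound happens to hold.

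## References

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[3] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[5] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

[6] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[7] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

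[8] N. A. Mehta, D. Lee, and A. G. Gray. Minimax multi-task learning and a generalized loss-compositional paradigm for MTL. In *Advances in Neural Information Processing Systems 25*, pages 2150–2158, 2012. arXiv:1209.2784.

[9] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[10] S. Park, E. Dobriban, I. Lee, and O. Bastani. PAC prediction sets for meta-learning. arXiv:2207.02440, 2022.

[11] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

[12] Y. Schnitzer, M. Jackermeier, A. Abate, and D. Parker. Probabilistic performance guarantees for multi-task reinforcement learning. arXiv:2602.02098, 2026.

[13] V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pages 475–490, 2012. arXiv:1209.2673.

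[14] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12(1):91–96, 1941.
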